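# On Alternation, k-fold Union and the Price of Saving Negations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function of small alternation is a disjoint union of a few differences of monotone functions, and can be computed with few NOT gates. In this paper, we determine what such decompositions cost. We construct an explicit *monotone* function in $\mathsf{NC}^1$ on $n$ variables for which every $k$-fold disjoint union of differences of monotone formulas needs formulas of size $n^{\Omega(n/k)}$. The bound holds for $n^{1-c}\le k\le cn$, where $c>0$ is a constant, and it is tight. As an application, the least depth of a circuit for this function with $\log n-j$ NOT gates is $\Theta(2^j\log n)$ in the corresponding range of $j$. Thus circuits of logarithmic depth need $\log n-O(1)$ negations, which matches the Markov–Fischer upper bound up to an additive constant. The previous lower bound was $\log n-O(\log\log n)$. Assuming a non-uniform nondeterministic exponential time hypothesis, we obtain the same threshold for polynomial-size circuits of any depth.

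## 1 Introduction

The *alternation* $\mathsf{alt}(f)$ of a function $f:\{0,1\}^n\to\{0,1\}$ is the largest number of times that $f$ changes value along a chain of the hypercube. It goes back to Markov [15], who showed that the number of NOT gates needed to compute a non-constant $f$ is $\log\mathsf{alt}(f)$, up to an additive constant.

Alternation also measures how many monotone functions are needed to build $f$. Blais *et al.* [6] write $f$ or $\neg f$ as a parity of $\mathsf{alt}(f)$ monotone functions. Roy and Sarma [18] show that if $f(0^n)=0$ and $\mathsf{alt}(f)\le 2k$, then $f$ is a $k$-fold disjoint union of functions of alternation at most two:
$$f=\sum_{i=1}^k (g_i-h_i),\qquad h_i\le g_i\ \text{ monotone}.\tag{1}$$
They use this to bound the VC-dimension of such unions.

These results say nothing about the complexity of the pieces. Let $\mathsf S_k(f)$ be the least $S$ for which (1) holds with monotone formulas of size at most $S$. Treating each Hamming weight separately shows that $\mathsf S_{n+1}(f)$ is polynomial for every $f\in\mathsf{NC}^1$ [5]. Similarly, $\lceil\log(n+1)\rceil$ NOT gates always suffice, at a polynomial cost in size [8] and an additive cost of $O(\log n)$ in depth [3]. A monotone function needs only one piece and no NOT gate. The question is how close to this an *efficient* computation can come.

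Amano and Maruoka [1] proved that polynomial-size circuits for clique need more than $\frac16\log\log n$ negations. Rossman [17] reached $(\frac12-o(1))\log n$ for an explicit monotone function and circuits of logarithmic depth. Jukna [11] obtained $\log n-O(\log\log n)$ for a function with many outputs. Sheshadri [19] and Andrades [2] recently proved further bounds for a single output.

The closest work is that of Kardeş [13]. It gives a single-output monotone function in $\mathsf P$ for which polynomial-size circuits need $\log n-O(\log\log n)$ negations. It also shows that any *constant* number of negations can be saved for monotone functions. These results leave open whether an unbounded number can always be saved.

There is an obstacle at $\log\log n$. The natural hard function is an OR of disjoint copies of a function that is hard for monotone circuits, so that each copy forces one more piece (see [19, Section 10]). But a superpolynomially hard copy has $\omega(\log n)$ variables, and so there is room for only $o(n/\log n)$ copies. We need a hard instance that uses up only a constant number of levels of the hypercube, and that leaves its variables available for the next instance.

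**Our Results:** In this paper, we construct such instances and show the following.

- **Tight bounds on a few levels.** There is a monotone function in $\mathsf{NC}^1$ that needs monotone formulas of size $n^{\Omega(w)}$ even on two levels at distance $w$ (Theorem 1). Size $n^{O(w)}$ always suffices.
- **Tight bounds for $k$-fold unions.** There is an explicit monotone $f\in\mathsf{NC}^1$ with $\mathsf S_k(f)=n^{\Theta(n/k)}$ for $n^{399/400}\le k\le cn$ (Theorem 2). So $\mathsf{alt}(f)=1$, and yet $f$ is not a union of $o(n)$ differences, or a parity of $o(n)$ terms, built from polynomial-size monotone formulas.
- **Application to negations.** With $\log n-j$ NOT gates, this function has depth $\Theta(2^j\log n)$ (Theorem 3). Under a complexity hypothesis, some monotone function with polynomial-size circuits has *size* $n^{\Theta(2^j)}$ with $\log n-j$ NOT gates, for infinitely many $n$ (Theorem 4).

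Theorems 1–3 are unconditional. We do not know how to remove the hypothesis from Theorem 4.

## 2 Formula size bounds for functions on a few levels

We begin with a single piece. Circuits have AND and OR gates of fan-in two, NOT gates and constants. The size of a formula is its number of leaves, $|x|$ is the Hamming weight of $x$, and logarithms are to base 2. The threshold function $\mathrm{Th}_b(x)=[\,|x|\ge b\,]$ has monotone formulas of depth $O(\log n)$ [21].

The following upper bound is due to Berkowitz [5] for $w=1$. The savings in [13] correspond to constant $w$. We give a proof in Appendix A.1.

**Proposition 1.** *Let $f$ be monotone with a formula of size $s$. On any $w$ consecutive levels, $f$ agrees with a monotone formula of size $s\cdot n^{O(w)}$. The same holds for circuit size. In both cases the depth grows by $O(w\log n)$.*

Now we define the function that makes this tight. Let $p$ be a large prime, $r=\lfloor p^{1/10}\rfloor$, and $L\ge p^6$ an integer. An input $z$ consists of $p+1$ *counters* of $L$ bits each, indexed by $\mathbb F_p\cup\{*\}$. Let $u_a$ be the number of ones in counter $a$, and put
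$$\pi(z)=\prod_{a\in\mathbb F_p}(1+aT)^{u_a}\bmod T^{r+1}\in\mathbb F_p[T],\qquad D_b(z)=\big[\deg\pi(z)\le |z|-b\big].$$

Raising one bit increases $|z|$ by one and $\deg\pi(z)$ by at most one. Hence $D_b$ is monotone. Substituting a large power of two for $T$ reduces the computation of $\pi$ to iterated integer multiplication and reduction modulo $p$. So $D_b$ has polynomial-time constructible circuits of logarithmic depth [4].

The *syndrome* of $u$, or of $z$, is $\big(\sum_{a\in\mathbb F_p}u_aa^i\big)_{i=1}^r\in\mathbb F_p^r$. By Newton's identities, syndrome $0$ gives $\deg\pi=0$, and syndrome $\sigma^*=(0,\dots,0,1)$ gives $\deg\pi=r$. Call an integer $b$ *central* if $c_b=(b-L/2)/p$ lies in $[L/4,3L/4]$.

The next lemma says that, for a small monotone formula, a gain of $w$ in weight makes up for an arbitrary change of syndrome.

**Lemma 1.** *For central $b$ and $\sigma\in\mathbb F_p^r$ there are distributions $Z_{b,\sigma}$ on inputs with the following properties.*

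1. *With probability at least $1-p^3L^{-2/3}$, the input has weight $b$ and syndrome $\sigma$.*
2. *Let $w\ge6$, let $b$ and $b+w$ be central, and let $\sigma,\sigma'$ be arbitrary. Every monotone formula $h$ of size at most $S$, where $S\ge1$, satisfies*
$$\mathbb E\,h(Z_{b,\sigma})\le\mathbb E\,h(Z_{b+w,\sigma'})+Sp^{-w/20}+40wL^{-4/3}.$$

*Proof.* We take the operator that adds $w$ random ones and delete its small Fourier multipliers. The result still nearly vanishes where a variable decreases, but it no longer respects the syndrome. Bounding formula size by spectral norms of rectangles goes back to Koutsoupias [14].

Put $\varepsilon=p^{-1/10}$, $\ell=L^{2/3}$ and $e(x)=\exp(2\pi i x)$. We work with square-summable functions on $\mathbb Z^p$, with coordinates indexed by $\mathbb F_p$. Write $\hat F(\xi)=\sum_uF(u)e(-u\cdot\xi)$ for $\xi\in(\mathbb R/\mathbb Z)^p$. A *class* is the set of all $u$ with a given syndrome $\sigma$, and $1_\sigma$ is its indicator.

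For $\lambda\in\mathbb F_p^r$ define $\xi^\lambda$ by $\xi^\lambda_a=\frac1p\sum_i\lambda_ia^i$. Expanding $1_\sigma$ in characters gives
$$\widehat{1_\sigma F}(\xi)=p^{-r}\sum_\lambda e(-\lambda\cdot\sigma/p)\,\hat F(\xi-\xi^\lambda).\tag{2}$$
Let $Q=[-1/\ell,1/\ell]^p$. The points $\xi^\lambda$ for distinct $\lambda$ differ by at least $1/p$ in some coordinate, so the sets $Q+\xi^\lambda$ are disjoint. Hence:

- **(a)** If $F$ is supported in one class, then $|\hat F|$ is invariant under translation by every $\xi^\lambda$. In particular $\int_Q|\hat F|^2\le p^{-r}\|F\|^2$.
- **(b)** If $\hat F$ is supported in $Q$, then $\|p^{r/2}1_\sigma F\|=\|F\|$.

**The distributions.** Define the unit vector $\alpha_b$ by
$$\hat\alpha_b(\xi)=e\Big(-c_b\sum_a\xi_a\Big)\prod_a\sqrt\ell\,\cos(\pi\ell\xi_a/2)\quad\text{for }\xi\in Q,$$
and $\hat\alpha_b=0$ elsewhere. By (b), $v_{b,\sigma}=p^{r/2}1_\sigma\alpha_b$ is a unit vector. To sample $Z_{b,\sigma}$, draw $u$ with probability $|v_{b,\sigma}(u)|^2$ and put $u_*=b-\sum_{a\in\mathbb F_p}u_a$. For $a\in\mathbb F_p\cup\{*\}$ and $1\le i\le L$, let bit $i$ of counter $a$ be $[u_a\ge i]$.

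Differentiating the cosine shows that $(u_a-c_b)\alpha_b(u)$ has squared norm $\ell^2/16$ and Fourier support in $Q$. By (b), $\mathbb E(u_a-c_b)^2=\ell^2/16$. By Chebyshev's inequality, $|u_a-c_b|\le L/(4p)$ for all $a\in\mathbb F_p$, except with probability $p^3\ell^2/L^2$. In that event all $p+1$ values lie in $[0,L]$ and are encoded exactly. This proves part 1.

**The operator.** Let $\tau(\xi)=\frac1p\sum_ae(\xi_a)$ and $K=\tau^w\cdot[\,|\tau|\ge\varepsilon\,]$. For a bounded function $H$ on the torus define
$$\langle F,G\rangle_H=p^r\int\overline{\hat F}\,H\,\hat G,\qquad \|H\|_*=\sup_\xi\sum_\lambda|H(\xi+\xi^\lambda)|.$$
From now on $F$ is supported in class $\sigma$, $G$ is supported in class $\sigma'$, and both have norm at most one. Average the absolute value of the integrand over the translations $\xi^\lambda$. By (a) and Cauchy–Schwarz,
$$|\langle F,G\rangle_H|\le\|H\|_*\|F\|\|G\|.\tag{3}$$

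*Claim 1. For each $\xi$, at most $8\varepsilon^{-2}$ values of $\lambda$ satisfy $|\tau(\xi+\xi^\lambda)|\ge\varepsilon/2$. Moreover $\|K\|_*\le1+(3\varepsilon)^w$.*

Weil's bound [22] states that $|\sum_{a\in\mathbb F_p}e(q(a)/p)|\le(d-1)\sqrt p$ for a polynomial $q$ over $\mathbb F_p$ of degree $d$, where $1\le d<p$. So $|\tau(\xi^\lambda)|\le r/\sqrt p\le\varepsilon^4$ for $\lambda\ne0$. The unit vectors $(e(-\xi^\lambda_a)/\sqrt p)_a$ therefore have pairwise inner products of modulus at most $\varepsilon^4$. Their inner products with the unit vector $(e(\xi_a)/\sqrt p)_a$ are the numbers $\tau(\xi+\xi^\lambda)$.

Let $\Lambda$ be the set of $\lambda$ in the claim, and put $t_\lambda=|\tau(\xi+\xi^\lambda)|^2$. Bounding the norm of the Gram matrix by its row sums gives
$$|\Lambda|\varepsilon^2/4\le\sum_{\lambda\in\Lambda}t_\lambda\le1+|\Lambda|\varepsilon^4 .$$
Thus $|\Lambda|\le8\varepsilon^{-2}$ and $\sum_\Lambda t_\lambda\le1+8\varepsilon^2$. Since each $t_\lambda\le1$, convexity gives $\sum_\Lambda t_\lambda^{w/2}\le1+(8\varepsilon^2)^{w/2}$. The claim follows.

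*Claim 2. With $v=v_{b,\sigma}$ and $v'=v_{b+w,\sigma'}$, we have $|\langle F,v'\rangle_K-\langle F,v\rangle|\le20w/\ell^2$.*

For $\lambda\neq0$ we have $|\tau|\le\varepsilon^4+2\pi/\ell<\varepsilon$ on $Q+\xi^\lambda$, while $|\tau|\ge\varepsilon$ on $Q$. So (2) gives $K\hat v'=p^{-r/2}\tau^w\hat\alpha_{b+w}$. Notice that $\sigma'$ has disappeared.

Let $\bar\xi$ be the mean of the coordinates of $\xi\in Q$. Then $\hat\alpha_b=e(w\bar\xi)\hat\alpha_{b+w}$. In the expansion of $\tau(\xi)e(-\bar\xi)$ the linear terms cancel, so $|\tau(\xi)-e(\bar\xi)|\le2\pi^2/\ell^2$. Hence $|\tau^w-e(w\bar\xi)|\le20w/\ell^2$ on $Q$. Since $\langle F,v\rangle=p^{r/2}\int\overline{\hat F}\hat\alpha_b$, the difference in the claim is at most
$$\frac{20w}{\ell^2}\,p^{r/2}\int_Q|\hat F||\hat\alpha_{b+w}|\le\frac{20w}{\ell^2},$$
where the last step uses (a).

*Claim 3. Suppose that some input bit is $1$ on the support of $F$, encoded with parameter $b$, and $0$ on the support of $G$, encoded with parameter $b+w$. Then $|\langle F,G\rangle_K|\le8\varepsilon^{-2}(2\varepsilon)^w$.*

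- **Case 1:** The bit is $[u_a\ge i]$ with $a\in\mathbb F_p$. Put $K_a=\tau^w\cdot[\,|\tau-e(\xi_a)/p|\ge\varepsilon\,]$. The bracket does not depend on $\xi_a$, and $\tau^w$ contains only nonnegative powers of $e(\xi_a)$. So $K_a\hat G$ is the transform of a function that is still supported on $u_a<i$, and $\langle F,G\rangle_{K_a}=0$. The function $K-K_a$ vanishes unless $|\tau|$ is within $1/p$ of $\varepsilon$. Claim 1 gives $\|K-K_a\|_*\le8\varepsilon^{-2}(2\varepsilon)^w$, and we apply (3).
- **Case 2:** The bit is $[u_*\ge i]$. Then $F$ is supported on $\sum_au_a\le b-i$ and $G$ on $\sum_au_a>b+w-i$. Since $K(\xi+t\mathbf 1)=e(wt)K(\xi)$, multiplication by $K$ lowers the coordinate sum by exactly $w$. So $\langle F,G\rangle_K=0$.

**The formula.** Let $A$ be the set of $u$ in class $\sigma$ whose encoding with parameter $b$ is accepted by $h$. Let $A'$ and $B'$ be the accepted and rejected parts of class $\sigma'$, with parameter $b+w$. The two expectations in part 2 are $P=\|1_Av\|^2$ and $P'=\|1_{A'}v'\|^2$.

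As in [12], split the rows at each OR gate and the columns at each AND gate. This partitions $A\times B'$ into at most $S$ rectangles, each with a bit that is $1$ on its rows and $0$ on its columns. By Claim 3,
$$|\langle1_Av,1_{B'}v'\rangle_K|\le8S\varepsilon^{-2}(2\varepsilon)^w.$$
Now apply Claim 2 with $F=1_Av$, and bound $\langle 1_Av,1_{A'}v'\rangle_K$ by (3) and Claim 1. We get
$$P\le\big(1+(3\varepsilon)^w\big)\sqrt{PP'}+8S\varepsilon^{-2}(2\varepsilon)^w+20w/\ell^2 .$$
Since $\sqrt{PP'}\le(P+P')/2\le1$, it follows that $P-P'\le18S\varepsilon^{-2}(3\varepsilon)^w+40w/\ell^2$. For $w\ge6$ and large $p$, the first term is at most $S\varepsilon^{w/2}=Sp^{-w/20}$. ∎

**Theorem 1.** *Let $L=p^6$ and $6\le w<r$, and let $b$ and $b+w$ be central. Every monotone formula that agrees with $D_b$ on the levels $b$ and $b+w$ has size at least $\frac12p^{w/20}$.*

*Proof.* By part 1 of Lemma 1, the formula accepts $Z_{b,0}$ and rejects $Z_{b+w,\sigma^*}$, each with probability at least $1-1/p$. Part 2 then gives $Sp^{-w/20}\ge1-o(1)$. ∎

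## 3 Bounds for k-fold unions in terms of k

Lemma 1 gives a hard instance at every central level. However, $D_b$ is identically one a little above level $b$, so a plain union of these functions is useless. We attach to each $D_b$ a *switch*. This is a hard function on fresh variables that can be turned off in a way that looks like an increase to small monotone formulas. A switch costs many variables, so we share it among equally many copies of the counters.

Fix $S$. For distributions $X,Y$ write $X\preceq_\delta Y$ if $\mathbb E\,h(X)\le\mathbb E\,h(Y)+\delta$ for all monotone formulas $h$ of size at most $S$. Lemmas 2 and 3 also hold, with the same proofs, for circuits in place of formulas. The first is a standard minimax argument, as in [9] (see Appendix A.2).

**Lemma 2.** *There is a constant $c_0$ with the following property. Let $0<\delta\le 1/2$, and let $\theta$ be a non-constant monotone function on $m$ variables with no monotone formula of size $S(m/\delta)^{c_0}$. Then there are distributions $\Theta_1$ on $\theta^{-1}(1)$ and $\Theta_0$ on $\theta^{-1}(0)$ with $\Theta_1\preceq_\delta\Theta_0$.*

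Let $(E_b)_{b\in I}$ be functions on $M$ variables, and let $\theta,\Theta_1,\Theta_0$ be as above. Define
$$U=\bigvee_{b\in I}\ \bigvee_{j=1}^m\ \theta(y^b)\wedge x_{b,j}\wedge E_b(z^j).\tag{4}$$
Here the *copies* $z^j\in\{0,1\}^M$, the *switches* $y^b\in\{0,1\}^m$ and the bits $x_{b,j}$ are disjoint sets of variables. So $U$ has $mM+2m|I|$ variables, and it is monotone if every $E_b$ is.

Take distinct $b_1,\dots,b_R\in I$ and distributions $X_1,Y_1,\dots,X_R,Y_R$ on $\{0,1\}^M$. They define a sequence of distributions on the inputs of $U$, in each of which the copies and switches are independent. At the start every copy has law $X_1$, every switch has law $\Theta_1$, and every $x_{b,j}$ is $0$. For $s=1,\dots,R$ do the following.

1. For $j=1,\dots,m$: set $x_{b_s,j}=1$ and call the current distribution $P^+_{s,j}$. Then change the law of $z^j$ to $Y_s$ and call the result $P^-_{s,j}$.
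2. Change the law of $y^{b_s}$ to $\Theta_0$.
3. If $s<R$, change the laws of the copies to $X_{s+1}$, one at a time.

The *score* of a Boolean function $F$ is the average over $(s,j)$ of $\mathbb E\,F(P^+_{s,j})-\mathbb E\,F(P^-_{s,j})$. Part 2 of the next lemma is a telescoping argument of the kind used in [19].

**Lemma 3.**

1. *If each $E_{b_s}$ accepts $X_s$ and rejects $Y_s$ with probability at least $1-\eta$, then $U$ has score at least $1-(m+1)\eta$.*
2. *Suppose that $X_1\preceq_\delta Y_1\preceq_\delta X_2\preceq_\delta\dots\preceq_\delta Y_R$ and $\Theta_1\preceq_\delta\Theta_0$, with $\delta\le1/(6Rm)$. Then every $F$ of the form (1), with pieces of size at most $S$, has score at most $4k/(Rm)$.*

*Proof.* Under $P^+_{s,j}$, the term $(b_s,j)$ of (4) holds with probability at least $1-\eta$. Under $P^-_{s,j}$, the earlier switches are off, so only the terms $(b_s,1),\dots,(b_s,j)$ can hold. Each does so with probability at most $\eta$. This proves part 1.

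For part 2, let $h$ be one of the $2k$ monotone formulas in (1). Raising a bit $x_{b,j}$ does not decrease $\mathbb E\,h$. There are at most $3Rm$ other steps. Each decreases $\mathbb E\,h$ by at most $\delta$, as we see by fixing the variables that the step does not involve. So the total decrease is at most $1/2$. Since $\mathbb E\,h\in[0,1]$, its absolute changes sum to at most $2$. Hence the absolute changes of $\mathbb E\,F$ sum to at most $4k$. ∎

**Theorem 2.** *There are a constant $c>0$ and a family of monotone functions $f:\{0,1\}^n\to\{0,1\}$, with polynomial-time constructible circuits of depth $O(\log n)$, such that for all large $n$,*
$$\mathsf S_k(f)=n^{\Theta(n/k)}\qquad\text{whenever } n^{399/400}\le k\le cn .$$

*Proof.* Take the largest prime $p$ with $3mM\le n$, where $m=(p+1)p^6$ and $M=(p+1)p^{27}$. By Bertrand's postulate, $n=\Theta(p^{35})$. Let $\theta$ be $D_b$ with counters of length $p^6$ and the least central $b$. Let $E_b$ be $D_b$ with counters of length $L=p^{27}$, and let $I$ be the set of central $b$ for this $L$. Let $f$ be the function (4), padded with dummy variables. It is monotone and has the stated circuits.

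**Upper Bound:** Split the levels into at most $k$ intervals, each with at most $\lceil(n+1)/k\rceil$ levels. For an interval $[a,a']$ let $G$ be the formula of Proposition 1. Take $g=G\wedge\mathrm{Th}_a$ and $h=g\wedge\mathrm{Th}_{a'+1}$.

**Lower Bound:** For an integer $w$ with $1440\le w\le n^{1/400}$, put $R=\lfloor pL/(5w)\rfloor$. There is a constant $c_1\in(0,1)$ with
$$c_1n/w\le Rm\le p^{35}/w .$$
Choose $w=\lfloor c_1n/(10k)\rfloor$. This lies in the required range if $c$ is small enough, and it gives $Rm\ge10k$. Also $w\le r/2$ for large $n$, because $r=\Theta(n^{1/350})$.

Let $b_s=\min I+2w(s-1)$, $X_s=Z_{b_s,0}$ and $Y_s=Z_{b_s+w,\sigma^*}$. All these levels are central. Put $S=p^{w/40}$ and $\delta=41wp^{-36}$, so that $\delta\le1/(6Rm)$. Lemma 1 gives $X_1\preceq_\delta Y_1\preceq_\delta\dots\preceq_\delta Y_R$.

By Theorem 1, $\theta$ needs monotone formulas of size $\frac12p^{(r-1)/20}$. This exceeds $S(m/\delta)^{c_0}=p^{w/40+O(1)}$, so Lemma 2 provides $\Theta_1\preceq_\delta\Theta_0$.

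Part 1 of Lemma 3 applies with $\eta=p^{-15}$, and so $f$ has score $1-o(1)$. If $\mathsf S_k(f)\le S$, part 2 would bound the score by $2/5$. Hence $\mathsf S_k(f)>p^{w/40}=n^{\Omega(n/k)}$. ∎

The bound extends to the other decompositions in [6,18], which combine monotone functions by a parity or by a read-once formula.

**Corollary 1.** *If $f=H(h_1,\dots,h_k)$, where $H$ has polynomial-size formulas and the $h_i$ have polynomial-size monotone formulas, then $k=\Omega(n)$.*

*Proof.* On each level of $\{0,1\}^k$, $H$ agrees with a polynomial-size monotone formula, by the substitution in Appendix A.1. Hence $\mathsf S_{k+1}(f)$ is polynomial. Apply Theorem 2, noting that $\mathsf S_k(f)$ is non-increasing in $k$. ∎

## 4 Application to circuits with few negations

We use the following form of Markov's argument (see also [1,17] and Appendix A.3).

**Lemma 4.** *A circuit with $t$ NOT gates, size $S$ and depth $d$ computes a function of the form (1) with $k=2^t$. The functions $g_i,h_i$ have monotone circuits of size at most $2S$ and monotone formulas of size at most $(t+1)2^d$.*

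**Theorem 3.** *Let $f$ and $c$ be as in Theorem 2, and let $n^{399/400}\le2^t\le cn$. The least depth of a circuit for $f$ with at most $t$ NOT gates is $\Theta(2^{-t}\,n\log n)$. In particular, circuits of depth $O(\log n)$ for $f$ have at least $\log n-O(1)$ NOT gates.*

*Proof.* The lower bound follows from Lemma 4 and Theorem 2. For the upper bound, use the decomposition in the proof of Theorem 2 with $k=2^t$. Only $2^t-1$ threshold functions have to be negated. By [3], any $N$ bits can be negated using $\lceil\log(N+1)\rceil$ NOT gates, size $O(N\log N)$ and depth $O(\log N)$. Proposition 1 bounds the rest of the depth. ∎

The same construction shows that a monotone function with polynomial-size circuits has circuits of size $n^{O(2^j)}$ with at most $\log n-j$ NOT gates. We show that this too is tight, under a non-uniform form of the nondeterministic exponential time hypothesis (see [7]).

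**Hypothesis.** There is $\kappa>0$ such that, for infinitely many $N$, the set of unsatisfiable 3-CNFs with $N$ clauses has no nondeterministic circuit of size $2^{\kappa N}$.

**Theorem 4.** *Under the Hypothesis, there are $c'>0$ and a family of monotone functions with polynomial-size circuits for which the following holds. For every large enough integer $j$ and infinitely many $n$, circuits with at most $\log n-j$ NOT gates need size $n^{c'2^j}$. In particular, the family has no polynomial-size circuits with $\log n-\omega(1)$ NOT gates.*

The idea is that a circuit with few negations certifies small alternation. We turn a 3-CNF into a function that is monotone if the formula is unsatisfiable, in such a way that this certificate can be checked by sampling.

We need the following encoding, proved in Appendix A.4. It combines the grouping of clauses in [16] with secret sharing of the witness, in the spirit of [10].

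**Lemma 5.** *Fix an integer $q\ge1$ and let $N$ be large. Put $w=8q+2$, and let $\mathbb F$ be the field of size $P=2^{9\lceil N/q\rceil}$. From a 3-CNF $\Phi$ with $N$ clauses one can compute, in time $P^{O(1)}$, maps $\gamma_1,\dots,\gamma_w$ from $\mathbb F$ to a vector space over $\mathbb F_2$ with the following properties. Call $d\in\mathbb F^w$ a* solution *if $\sum_i\gamma_i(d_i)=0$.*

1. *If $\Phi$ is unsatisfiable, there is no solution.*
2. *If $\Phi$ is satisfiable, there is a distribution on solutions under which each $d_i$ is uniform.*
3. *Given a vector $\sigma$ and a set $J\subseteq[w]$ with $|J|\le w/2$, one can decide in time $P^{O(1)}$ whether $\sigma$ lies in $\Sigma_J=\{\sum_{i\in J}\gamma_i(d_i): d\in\mathbb F^J\}$.*

*The exponents do not depend on $q$.*

*Proof of Theorem 4.* Given $j$, take the largest $q$ with $100w\le2^j$. Let $N$ be large and as in the Hypothesis. Put $\ell=P^7$ and $L=8P^8$.

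**The function.** An input $z$ has $w$ blocks $z_1,\dots,z_w$. Each block consists of $P$ counters of $L$ bits, indexed by $\mathbb F$. Let $u_{i,a}$ be the number of ones in counter $a$ of block $i$, and let $\sigma(z)=\sum_{i,a}u_{i,a}\gamma_i(a)$. Define $E_b(z)$ by the first rule that applies, where $J=\{i:|z_i|=b+1\}$.

- If some $|z_i|>b+1$, then $E_b(z)=1$.
- If some $|z_i|<b$, then $E_b(z)=0$.
- If $|J|\le w/2$, then $E_b(z)=[\sigma(z)\in\Sigma_J]$.
- Otherwise $E_b(z)=[\sigma(z)\notin\Sigma_{[w]\setminus J}]$.

Suppose that $\Phi$ is unsatisfiable. We claim that $E_b$ is monotone. It is enough to consider raising a bit between two inputs that both fall under the last two rules. This adds an element $i$ to $J$ and a vector $\gamma_i(a)$ to $\sigma$. If the same rule applies to both inputs, the value clearly cannot drop. A drop from the third rule to the fourth would give $\sigma\in\Sigma_J$ and $\sigma+\gamma_i(a)\in\Sigma_{[w]\setminus(J\cup\{i\})}$. Adding these produces a solution, which is impossible.

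Let $\theta$ be Tardos's function [20], padded to $m=P$ variables. It is monotone, has polynomial-size circuits, and needs monotone circuits of size $2^{m^{\Omega(1)}}$. Let $R=PL/2$, $b_s=PL/4+s-1$ and $I=\{b_1,\dots,b_R\}$, and define $U_\Phi$ by (4). It has $n=(w+1)P^2L$ variables and circuits of size $n^{O(1)}$, with an exponent independent of $j$. Note that $n/2^j\le Rm/16$.

Let $S=2^{\kappa N/(2c_2)}$, where the absolute constant $c_2$ is fixed below. Since $\log n\le100N/q$, we have $S\ge n^{c'2^j}$ for a constant $c'>0$. In particular $S\ge n$ for large $j$. Lemma 2 provides $\Theta_1\preceq_\delta\Theta_0$ for circuits of size $2S$ and $\delta=1/(6Rm)$.

**The test.** For $b_1\le b\le b_R+1$ define a distribution $Z_b$ as follows.

- For $a\ne0$, choose the $u_{i,a}$ independently and uniformly from the integers in $[\lfloor b/P\rfloor-\ell,\lfloor b/P\rfloor+\ell)$.
- Choose $u_{i,0}$ so that block $i$ sums to $b$.
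- Condition on $\sigma=0$, and encode the values in unary as in Lemma 1.

All values lie in $[0,L]$. The condition $\sigma=0$ is an affine system in the parities of the $u_{i,a}$ with $a\neq 0$. So Gaussian elimination either samples $Z_b$ or finds that the system is inconsistent.

When all these systems are consistent, the *test score* of a function is its score for $X_s=Z_{b_s}$ and $Y_s=Z_{b_s+1}$. Since $E_b$ always accepts $Z_b$ and always rejects $Z_{b+1}$, the function $U_\Phi$ has test score $1$.

*Claim. If $\Phi$ is satisfiable, then all the systems are consistent. Moreover, every circuit of size at most $S$ with at most $\log n-j$ NOT gates has test score at most $1/3$.*

For a solution $d$, giving each counter $(i,d_i)$ the value $b$ and all other counters the value $0$ yields parities that satisfy the system for $b$.

Start from a sample of $Z_{b_1}$. Repeatedly draw an independent solution $d$ as in Lemma 5, and increment the $w$ values $u_{i,d_i}$. Let $Z'_b$ be the law of the encoded input after $b-b_1$ steps. Bits only rise, so $Z'_b\preceq_0Z'_{b+1}$. By Lemmas 3 and 4, the circuit has score at most $1/4$ with $Z'$ in place of $Z$.

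It remains to compare $Z'_b$ with $Z_b$. Fix the increments. The parities of the $u_{i,a}$ with $a\ne0$ are still uniform on the solutions of the system for $b$. Given these parities, the values are independent, and each is uniform on the $\ell$ integers of its parity in an interval of length $2\ell$. This interval is displaced from the one in $Z_b$ by some $\Delta_{i,a}$.

Each total increment is binomial with mean $(b-b_1)/P\le L$, so $\mathbb E|\Delta_{i,a}|\le\sqrt L+1$. The total variation distance between $Z'_b$ and $Z_b$ is therefore at most $wP(\sqrt L+1)/\ell\le4w/P^2$. There are $m=P$ copies, so the two scores differ by at most $8w/P=o(1)$. This proves the claim.

**The verifier.** On input $\Phi$, accept if one of the systems is inconsistent. Otherwise guess a circuit of size at most $S$ with at most $\log n-j$ NOT gates. Estimate its test score by sampling, and accept if the estimate exceeds $2/3$.

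The random choices are the indices of the test distribution, the values of the switches, and the seeds for the counters. Their law does not depend on $\Phi$. By Hoeffding's inequality and a union bound, some fixed list of $O(S\log S)$ such choices gives error below $1/4$ for all formulas and all guesses. Hardwiring this list gives a nondeterministic circuit of size $(S+n)^{c_2}\le2^{\kappa N}$, for an absolute constant $c_2$.

By the claim, this circuit rejects every satisfiable $\Phi$. By the Hypothesis, it must also reject some unsatisfiable $\Phi$. For that formula $U_\Phi$ is monotone, and it has no circuit of size $S\ge n^{c'2^j}$ with at most $\log n-j$ NOT gates.

Finally, list every large $j$ infinitely often. For each entry choose $N$ so large that the resulting $n$ exceeds all earlier ones. At the remaining input lengths take the zero function. ∎

## A Appendix

### A.1 Proof of Proposition 1

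*Proof.* For levels $b,b'$ in the interval, we build a monotone $G_{b,b'}$ that accepts the positive inputs of weight $b$ and rejects the negative inputs of weight $b'$.

If $b>b'$, take $\mathrm{Th}_b$. If $b=b'$, push the negations to the inputs and replace each $\neg x_i$ by $\mathrm{Th}_b$ of the other variables. This is Berkowitz's substitution, and it preserves the values of any function on level $b$.

If $b<b'$, let $G^i$ be $G_{b+1,b'}$ with $x_i$ set to $1$, and put
$$G_{b,b'}=\mathrm{Th}_{n-b}(G^1,\dots,G^n).$$
A positive $x$ of weight $b$ has $G^i(x)=1$ at each of its $n-b$ zeros, since $f$ is monotone. A negative $y$ of weight $b'$ has $G^i(y)=0$ at each of its $b'$ ones, so fewer than $n-b$ of the $G^i$ accept it.

The recursion has fewer than $w$ rounds. Each multiplies the size by $n^{O(1)}$ and adds $O(\log n)$ to the depth. Finally, $\bigvee_b\bigwedge_{b'}G_{b,b'}$ agrees with $f$ on the interval. ∎

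### A.2 Proof of Lemma 2

*Proof.* Suppose that no such distributions exist. By the minimax theorem, there is a distribution on monotone formulas $h$ of size at most $S$ with $\mathbb E\,h(x)>\mathbb E\,h(y)+\delta$ for all $x\in\theta^{-1}(1)$ and $y\in\theta^{-1}(0)$.

By Hoeffding's inequality, some $O(m/\delta^2)$ samples have an average within $\delta/2$ of $\mathbb E\,h$ at all $2^m$ points. A threshold of these samples computes $\theta$ and has size $S(m/\delta)^{O(1)}$. This is a contradiction. ∎

### A.3 Proof of Lemma 4

*Proof.* Order the NOT gates topologically. For $a\in\{0,1\}^t$, replace the output of the $i$-th NOT gate by the constant $1-a_i$. In the resulting monotone circuit, let $C_a$ be the output and $C_{a,i}$ the function that fed the $i$-th NOT gate.

By induction on $i$, the inputs of the NOT gates in the original circuit equal $a$ exactly when $C_{a,i}=a_i$ for all $i$. In that case the output is $C_a$. So (1) holds with
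$$g_a=C_a\wedge\bigwedge_{i:\,a_i=1}C_{a,i},\qquad h_a=g_a\wedge\bigvee_{i:\,a_i=0}C_{a,i}.$$
These use at most $t$ further gates, and each of the $t+1$ subcircuits unfolds to at most $2^d$ leaves. ∎

### A.4 Proof of Lemma 5

*Proof.* Split the clauses into $q$ groups of at most $\lceil N/q\rceil$ clauses. Write an assignment as a sum $x=x^1+x^2+x^3+x^4$ of four *shares* over $\mathbb F_2$.

For each group and each $i\in[4]$, take a symbol of $\mathbb F$ that holds the three shares other than $x^i$ on the variables of the group. Any unused bits are free. Add one entirely free symbol. Extend these $w/2=4q+1$ symbols by $w/2$ check symbols of a systematic Reed–Solomon code.

A clause holds exactly when a certain polynomial of degree at most three in $x$ vanishes. Expand this polynomial in the shares. Each monomial avoids some share $x^i$, and we assign it to the $i$-th symbol of the group of the clause.

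Now impose three kinds of equations:

- any two symbols agree on each share bit that both hold;
- for each clause, the four assigned parts of its polynomial sum to zero;
- the $w$ symbols satisfy the parity checks of the code.

Each equation says that a sum of functions of single symbols is zero. Let $\gamma_i$ list the contributions of symbol $i$ to all the equations.

A solution determines shares whose sum satisfies $\Phi$. This proves part 1.

Given a satisfying assignment, choose its shares and all free bits at random. Any three shares are uniform and independent, so each of the first $4q+1$ symbols is uniform. The code has distance $w/2+1$, so the free symbol has a nonzero coefficient in every check symbol. Hence each check symbol is uniform too. This proves part 2.

Finally, any $w/2$ columns of the parity-check matrix are linearly independent. So the parity-check part of $\sigma$ determines at most one candidate $d\in\mathbb F^J$. We find it by linear algebra and test it against the rest of $\sigma$. This proves part 3. ∎
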